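# Choosing the Seeds: The Value of Common Random Numbers in Large-Scale Ranking and Selection with Normal Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers (CRN) are a standard way to lower the cost of ranking and selection. We ask how much they can save when the number of alternatives $k$ is large and the covariance is unknown. We consider jointly normal outputs with bounded variances and a budget of $ck$ observations, where $c$ is a large constant and $k\to\infty$. We find that seeds should be chosen, and not merely shared. With $o(k)$ pilot observations, one can choose blocks of $M$ seeds on which all alternatives asymptotically keep their true means and have less noise. The average variance falls, up to an arbitrarily small loss, to the least value attainable within relative entropy $M\log k$ of the true noise law. A greedy procedure turns this reduction into a guarantee for every covariance matrix and every configuration of means. We then prove that the rate of $\log k$ nats per observation cannot be improved. Consider factor models with unknown independent Gaussian loadings and no dominant factor. As $c$ and $c\delta^2$ grow, the smallest achievable probability of missing a $\delta$-good alternative is $\exp\{-c\delta^2/(2V+o(1))\}$, where $V$ is the least average variance within relative entropy $c\log k$. In these models, the usual synchronized use of CRN gains nothing.

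## 1. Introduction

Ranking and selection (R&S) uses simulation to identify the best of $k$ alternatives. For large $k$, the first requirement on a procedure is sample optimality: a budget linear in $k$ should keep the probability of success away from zero. Median elimination (Even-Dar et al. 2006) and knockout tournaments (Zhong and Hong 2022, Hong et al. 2022) meet this requirement. Li et al. (2023) showed by a boundary-crossing argument that the greedy procedure meets it too.

Once the order of the budget is settled, its constant is what matters, and that constant is proportional to a variance. A simulator can lower the variance by running different alternatives on the same seed (Nelson and Matejcik 1995, Chick and Inoue 2001). Li et al. (2023) assumed independent sampling and asked whether greedy procedures can benefit from CRN. Behind their question lies a more basic one: *which variance governs a large-scale problem when CRN are used as well as possible?*

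The following example shows that the answer is not the variance of pairwise differences. Suppose that part of the noise comes from $r$ equally strong factors, on which each alternative has its own unknown Gaussian loadings. For large $r$, two typical alternatives are nearly uncorrelated, so differencing cancels almost nothing. Estimating an alternative's loadings by regression takes about $r$ observations, so it is out of reach when $r$ far exceeds the budget $c$ per alternative.

Nevertheless, the factor noise can be removed until $r$ reaches the order $c\log k$. For $r\ge\log k$, large $c$ and high confidence, an optimal procedure is left with the fraction $x\in(0,1)$ of the factor variance that solves

$$x-1-\log x=\frac{2c\log k}{r}. \tag{1.1}$$

| $r/(c\log k)$ | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| remaining fraction $x$ | 0.007 | 0.052 | 0.159 | 0.493 | 0.813 |

The mechanism is specific to large-scale problems. A typical alternative needs only about $c$ seeds, and all alternatives can use the same ones. It therefore costs a negligible share of the budget to inspect $k^{1-o(1)}$ seeds on a few pilot alternatives. These seeds form $k^{c-o(1)}$ blocks of size $c$, and we can use a block in which the common noise nearly cancels.

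Our contributions are as follows. Throughout, outputs are jointly normal and $k\to\infty$ with the other parameters fixed.

- We construct a seed-selection procedure that knows only a bound on the variances, and we identify the law of the outputs on the selected seeds (Proposition 1).
- For large $c$, we bound the probability of good selection of a greedy procedure on selected seeds. The bound holds for all means and all covariance matrices with bounded variances (Theorem 1). An explore-first variant gives a high-confidence bound (Theorem 2).
- We prove a lower bound for all adaptive procedures in factor models with Gaussian loadings (Theorem 3).
- For large $c$ and no dominant factor, the bounds meet and determine the optimal error exponent (Theorem 4). Away from the scale $r\asymp c\log k$, they determine the optimal error probability at every confidence level, up to an arbitrarily small loss (Corollary 1).

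The results have four limitations. First, normality is essential, because it keeps the selected seeds unbiased. Second, the results are asymptotic, and we report no experiments. Third, selecting a block of size $M$ enumerates up to $k^M$ candidates, so only $M=1$ runs in nearly linear time. Fourth, the lower bound concerns generic loadings, and a covariance matrix with special structure can be easier.

Several earlier ideas are related.

- **Use of correlation.** Knockout tournaments and the methods of Saad et al. (2023) exploit pairwise differences. Zhang and Peng (2024) cluster correlated alternatives, Nelson and Staum (2006) use control variates, and Pearce et al. (2022) make the seed a decision in Bayesian optimization.
- **Balanced samples.** Choosing a sample whose averages match known values is the idea of moment matching (Høyland and Wallace 2001), balanced sampling (Deville and Tillé 2004) and rerandomization (Morgan and Rubin 2012).
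- **Information theory.** Our analysis of seed selection is a multi-list version of the soft-covering argument (Cuff 2013, Chatterjee and Diaconis 2018). The entropy–variance curve is a rate function of the kind used in lossy coding (Dembo and Kontoyiannis 2002).
- **The selection stage.** Our index adds a bonus to the running average, as in Li et al. (2025). From Hassidim et al. (2020) we borrow the discarding of most alternatives at once and the addition of a random subset to the finalists. For independent outputs, our leading constant agrees with theirs.

To our knowledge, the reduced variance under CRN, the threshold $c\log k$ and the matching lower bound are new.

Section 2 states the problem, and Section 3 develops seed selection. Section 4 analyzes the procedures, and Section 5 proves tightness. Section 6 concludes. Proofs are in the e-companion.

## 2. Problem Statement

### 2.1. Sampling with Common Random Numbers

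Each seed $\omega=1,2,\ldots$ determines a vector $X(\omega)\sim N(\mu,\Sigma)$ in $\mathbb R^k$, independently across seeds. One observation reveals one entry $X_i(\omega)$. A procedure chooses pairs $(i,\omega)$ adaptively, possibly at random, and selects an alternative after at most $B=ck$ observations. Independent sampling is the special case in which no seed is used twice.

Both $\mu$ and $\Sigma$ are unknown. We measure outputs in units of a known bound on the standard deviations.

**Assumption 1.** $\Sigma_{ii}\le 1$ for all $i$.

Let $b$ be an alternative with the largest mean. Given $\delta>0$, alternative $i$ is *good* if $\mu_i>\mu_b-\delta$, and PGS is the probability of selecting a good alternative. We assume nothing about the gaps or the number of good alternatives. Define

$$\mathcal E(u)=\exp\Big(-\frac{c\delta^2}{2u}\Big)\ \text{ for }u>0,\qquad \mathcal E(u)=0\ \text{ for }u\le0 .$$

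Our bounds on $1-\mathrm{PGS}$ take the form $\mathcal E(u)$, and the question is which variance $u$ is achievable. Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

We use one known procedure as a subroutine.

**Median elimination** (Even-Dar et al. 2006). Given $k'$ alternatives with variances at most one, $\xi>0$ and $\beta\in(0,1)$, it takes at most $C_0k'(1+\xi^{-2}\log(2/\beta))$ independent observations, where $C_0$ is universal. With probability at least $1-\beta$, it returns an alternative whose mean is within $\xi$ of the largest of the $k'$ means. The original statement is for bounded outputs, but its proof uses only the sub-Gaussian tail bound for sample means.

### 2.2. The Reduced Variance

Let $C\ne0$ be positive semidefinite with eigenvalues $\ell_1\ge\ell_2\ge\cdots$. For $\theta\ge0$, define

$$D(C;\theta)=\sum_j\frac{\ell_j}{1+\theta\ell_j},\qquad H(C;\theta)=\frac12\sum_j\psi(\theta\ell_j),\qquad \psi(x)=\log(1+x)-\frac{x}{1+x}.$$

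The function $H(C;\cdot)$ increases continuously from $0$ to $\infty$. Let $\theta(R)$ solve $H(C;\theta)=R$, and define the *reduced variance*

$$v(C;R)=D(C;\theta(R)).$$

For $C=0$, put $v=0$ and $\theta(R)=\infty$.

To interpret this quantity, write $\bar\Sigma=\Sigma/k$ and $\Sigma_\theta=\Sigma(I+\theta\bar\Sigma)^{-1}$. The law $N(0,\Sigma_\theta)$ is $N(0,\Sigma)$ reweighted by $\exp(-\theta\|x\|^2/(2k))$. It has average variance $D(\bar\Sigma;\theta)$ and relative entropy $H(\bar\Sigma;\theta)$. By the Gibbs variational principle, for $R>0$,

$$v(\bar\Sigma;R)=\min\Big\{\tfrac1k\,\mathrm E_Q\|x\|^2:\ \mathrm{KL}\big(Q\,\|\,N(0,\Sigma)\big)\le R\Big\}.$$

**Lemma 1.** *Let $C$ and $C'$ be positive semidefinite, and let $R>0$. In (a)–(c), suppose that $\operatorname{tr}C\le1$.*

*(a) $\theta(R)\ge8R$, and $v(C;R)\le v(C;R/t)\le v(C;R)+\frac14\log t$ for $t\ge1$.*

*(b) For every integer $r\ge0$,*
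$$\operatorname{tr}C-2\|C\|_F\sqrt R\ \le\ v(C;R)\ \le\ \sum_{j>r}\ell_j+\frac r{8R}.$$

*(c) If $\theta=\min\{\theta(R),\log^2k\}$, then $D(C;\theta)\le v(C;R)+2R/\log^2k$.*

*(d) For $\theta\ge0$, we have $\|(I+\theta C)^{-1}-(I+\theta C')^{-1}\|\le\theta\|C-C'\|_F$ and*
$$|H(C;\theta)-H(C';\theta)|\le\tfrac12\theta^2\max\{\|C\|_F,\|C'\|_F\}\,\|C-C'\|_F .$$

By part (b), $R$ nats remove any $o(R)$ principal components. They have little effect on noise that is spread evenly over many more than $R$ components.

## 3. The Seed-Selection Perspective

### 3.1. A Simplified Case

Suppose that $X_i(\omega)=\mu_i+a_iZ(\omega)$, with one standard normal factor $Z$ and unknown loadings $a_i$. A shared seed leaves the noise $(a_i-a_j)Z$ in each difference. A seed with $Z(\omega)\approx0$, however, removes the noise of every alternative at once. We can recognize such a seed by watching one pilot alternative that has a nonzero loading and a well-estimated mean. No loading needs to be estimated.

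With $r$ factors, quiet seeds are exponentially rare in $r$. Inspecting $N$ seeds therefore handles about $\log N$ factors. If each alternative is averaged over $M$ seeds, only the average of the factors must be small. There are $N^M$ ways to take one seed from each of $M$ lists, which handles about $M\log N$ factors.

### 3.2. The General Case

A *block* $J$ is a tuple of $M$ seeds. The *block average* $\bar X_i(J)$ is the mean of $X_i$ over these seeds, and it costs $M$ observations.

**Procedure 1 (Seed Selection).** The inputs are a block size $M$, a number of blocks $n_b$, and $\tau\in(0,1/4)$.

1. Draw $m=\lceil\log^{10}k\rceil$ pilots $i_1,\ldots,i_m$ uniformly with replacement. Observe them on $\lceil\sqrt k\rceil$ common fresh seeds. Let $\hat\mu_1,\ldots,\hat\mu_m$ be the sample means, and let $\hat C$ be the sample covariance matrix divided by $m$.
2. Let $\hat\theta$ be the largest $\theta\in[0,\log^2k]$ with $H(\hat C;\theta)\le(1-\tau)M\log k$.
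3. For each of the $n_b$ blocks, take $M$ lists of $N=\lfloor k/\log^{11}k\rfloor$ fresh seeds, and observe every pilot on every listed seed. Among the tuples with one seed from each list, choose $J$ with probability proportional to
$$\exp\Big\{-\frac{\hat\theta M}{2m}\sum_{j=1}^m\big(\bar X_{i_j}(J)-\hat\mu_j\big)^2\Big\}.$$

The random choice in Step 3 makes the resulting law nearly normal. This lets us control the best alternative, even though it is unlikely to be a pilot.

**Proposition 1.** *Fix $M$, $n_b$ and $\tau$, and suppose that Assumption 1 holds. Procedure 1 uses $o(k)$ observations. With probability $1-o(1)$ over Steps 1–2, there is a matrix $\Sigma'$, determined by those steps, with the following properties.*

*(i) Conditionally on Steps 1–2, the $n_b$ vectors of block averages are within total variation distance $o(1)$ of independent $N(\mu,\Sigma'/M)$ vectors.*

*(ii) For every $i$, we have $\Sigma'_{ii}\le1$. Moreover, $\Sigma'_{ii}\le(\Sigma_\theta)_{ii}+o(1)$ for every $\theta\le\log^2k$ with $H(\bar\Sigma;\theta)\le(1-2\tau)M\log k$.*

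*All error terms are uniform in $\mu$ and $\Sigma$.*

By Lemma 1(a) and (c), property (ii) implies

$$\frac1k\operatorname{tr}\Sigma'\le v(\bar\Sigma;M\log k)+\tau+o(1). \tag{3.1}$$

## 4. Greedy Procedures with Selected Seeds

### 4.1. The Procedure Design

We split the alternatives into $L$ groups whose sizes differ by at most one, and we give each group its own blocks. Different groups are then asymptotically independent, whatever correlation remains within a block. The integers $n_0$, $n_1$ and $L$ below do not depend on $k$. They are specified in EC.3.

**Procedure 2 (Greedy Procedure with Selected Seeds).**

1. Use Procedure 1 to obtain $n_0+n_1$ blocks of size $M$ for each group.
2. Observe each alternative on the first $n_0$ blocks of its group. Let $w_i$ be $\tau$ plus $M$ times the sample variance of these block averages, and let $\bar w=k^{-1}\sum_iw_i$. Put
$$\bar n=\lfloor(1-3\tau)c/M\rfloor,\qquad \gamma=(\tfrac12-\tau)\delta,\qquad h_i=(1-2\tau)\gamma\bar n\,w_i/\bar w.$$
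3. Let $Y_{i1},\ldots,Y_{in_1}$ be the block averages of alternative $i$ on the remaining blocks. After $n$ of them have been observed, its index is
$$U_i(n)=\frac{h_i+Y_{i1}+\cdots+Y_{in}}{n},\qquad U_i(0)=\infty.$$
For $\bar nk$ steps, observe the next block average of an unretired alternative with the largest index. An alternative retires after $n_1$ block averages.
4. Take as finalists the retired alternatives and $\lceil\sqrt k\rceil$ uniformly drawn alternatives. Select among them by median elimination with $\xi=\tau\delta$ and $\beta=\tau$, using a fresh seed for each observation.

### 4.2. A Guarantee for Every Covariance Matrix

The analysis uses the boundary-crossing perspective of Li et al. (2023), with the boundary $\mu_b-\delta/2$. It rests on three arguments.

**Argument 1.** The head start $h_b$ keeps the index of the best alternative above the boundary, except with probability about $\mathcal E(\bar w)$.

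**Argument 2.** While the best alternative is unretired and above the boundary, an inferior alternative is never sampled after it crosses the boundary. The crossing times add up to less than the budget.

**Argument 3.** The rest of the budget goes to good alternatives. Either the best alternative retires, or good alternatives are so numerous that the random finalists include one.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. Let $c,\delta>0$, and let $M$ be an integer with $1\le M\le\eta c$. With parameters depending only on $(\varepsilon,c,\delta,M)$, and for all sufficiently large $k$, Procedure 2 uses at most $ck$ observations and satisfies*

$$1-\mathrm{PGS}\le\mathcal E\big(v(\bar\Sigma;M\log k)+\varepsilon\big)+\varepsilon$$

*for all $\mu$ and all $\Sigma$ satisfying Assumption 1.*

The procedure never estimates the $k\times k$ covariance matrix. It estimates only the covariance of the pilots and one variance per alternative.

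### 4.3. The Explore-First Procedure

Procedure 2 needs short blocks in order to sample sequentially. At high confidence, a single long block can be used instead, and it buys the full $c\log k$ nats. The constants $q$ and $L$ below are specified in EC.4.

**Procedure 3 (Explore-First Procedure with Selected Seeds).**

1. Use Procedure 1 to obtain one block of size $M=\lfloor(1-2\tau)c\rfloor$ for each of $L$ groups.
2. Observe every alternative on its group's block, and keep the $\lceil qk\rceil$ alternatives with the largest block averages.
3. Select among them by median elimination, using a fresh seed for each observation.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c_0$ and $\kappa_0$ with the following property. Let $c\ge c_0$ and $c\delta^2\ge\kappa_0$. With parameters depending only on $(\varepsilon,c,\delta)$, and for all sufficiently large $k$, Procedure 3 uses at most $ck$ observations and satisfies*

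$$1-\mathrm{PGS}\le\mathcal E\big((\Sigma_\theta)_{bb}+\varepsilon\big)$$

*for all $\mu$, all $\Sigma$ satisfying Assumption 1, and all $\theta\le\log^2k$ with $H(\bar\Sigma;\theta)\le(1-\varepsilon)c\log k$.*

## 5. Tightness of the Bounds

### 5.1. A Lower Bound for All Procedures

A procedure might choose seeds separately for each alternative, regress on estimated factors, or look for seeds with extreme noise. We show that, for generic loadings, none of these improves on the rate of $\log k$ nats per observation.

**Definition 1.** In the *generic factor model*,

$$\Sigma=\Sigma_0+AA^\top+s^2I .$$

Here $\Sigma_0$ is any fixed positive semidefinite matrix. The rows $a_i$ of $A$ are independent $N(0,\Lambda)$ vectors, and $s^2+\operatorname{tr}\Lambda\le1$. The matrix $A$ is drawn once and is not shown to the procedure. The procedure may know $\Sigma_0$, $s$ and $\Lambda$, all of which may vary with $k$. We write

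$$V(t)=s^2+v(\Lambda;t\log k).$$

The *slippage error* of a procedure is its probability of not selecting $b$ when $b$ is uniform and independent of $A$, $\mu_b=\delta$, and all other means are zero. A procedure is *synchronized* if the $j$th observation of every alternative uses seed $j$. This is the usual implementation of CRN.

**Theorem 3.** *Fix $c,\delta>0$ and an integer $n\ge c$. Put $p=1-c/(n+1)$ and $K=c\delta^2/(2V(n))$. In the generic factor model, every procedure with budget $ck$ has slippage error at least*

$$p\exp\Big\{-K-\sqrt{2K(1-p)/p}\Big\}-o(1). \tag{5.1}$$

*If the procedure is synchronized and $\|\Lambda\|\le1/\log k$, then $V(n)$ may be replaced by $s^2+\operatorname{tr}\Lambda$. The $o(1)$ term is uniform over procedures and models.*

The idea is that a procedure touches at most $ck$ seeds. Among these, no normalized linear combination of $n$ seeds has variance appreciably below $V(n)$. This limits what can be learned about any alternative that is observed at most $n$ times.

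### 5.2. The Optimal Error Exponent

Let

$$e^*=\inf\ \mathrm E_A\sup_\mu\,(1-\mathrm{PGS}),$$

where the infimum is over all procedures with budget $ck$. The following is our main result.

**Theorem 4.** *Consider the generic factor model with $\Sigma_0=0$, $s^2+\operatorname{tr}\Lambda\le1/8$ and $\|\Lambda\|\le1/(8\log k)$. For every $\varepsilon\in(0,1)$ there are positive constants $c_0,\kappa_0,\eta,C$ such that the following hold for all $c\ge c_0$, all $\delta>0$ and all sufficiently large $k$.*

*(i) If $c\delta^2\ge\kappa_0$, then*
$$\mathcal E\big(V(c)-\varepsilon\big)\ \le\ e^*\ \le\ \mathcal E\big(V(c)+\varepsilon\big).$$

*(ii) For every value of $c\delta^2$,*
$$\mathcal E\big(V(Cc)\big)-\varepsilon\ \le\ e^*\ \le\ \mathcal E\big(V(\eta c)+\varepsilon\big)+\varepsilon .$$

*The upper bounds are achieved by Procedures 3 and 2, respectively, which know neither $\Lambda$ nor $s$. Moreover, $v(\bar\Sigma;t\log k)-V(t)\to0$ in probability for every fixed $t>0$.*

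The constant $1/8$ only fixes the units, so that Assumption 1 holds with high probability. The condition on $\|\Lambda\|$ is what we mean by the absence of a dominant factor. For $\Lambda=(\rho/r)I_r$, we have $V(c)=s^2+\rho x$, with $x$ given by Equation (1.1).

### 5.3. Insights behind the Threshold

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are positive constants $c_0,\eta_1,C_1$ such that the following hold for all $c\ge c_0$, all $\delta>0$ and all sufficiently large $k$.*

*(a) Let $\Sigma=\Sigma_0+s^2I$ satisfy Assumption 1, where $\Sigma_0$ is any positive semidefinite matrix of rank at most $\eta_1c\log k$. Then Procedure 2 has $1-\mathrm{PGS}\le\mathcal E(s^2+\varepsilon)+\varepsilon$ for all $\mu$. Every procedure, even one that knows $\Sigma$, has slippage error at least $\mathcal E(s^2)-\varepsilon$.*

*(b) In the generic factor model with $\Lambda=(\rho/r)I_r$ and $r\ge C_1c\log k$, every procedure has slippage error at least $\mathcal E(s^2+\rho-\varepsilon)-\varepsilon$.*

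*(c) In the generic factor model with $\|\Lambda\|\le1/\log k$, every synchronized procedure has slippage error at least $\mathcal E(s^2+\operatorname{tr}\Lambda)-\varepsilon$.*

Parts (a) and (b) place the threshold at $c\log k$ factors. Well below it, the common noise is removed whatever the loadings are. Well above it, generic common noise is as harmful as independent noise.

Part (c) shows that the choice of seeds is the source of the gain. Suppose that about $\log k$ equal generic factors explain 90% of the variance. For a fixed target PGS and small $\delta$, Procedure 2 then needs about one tenth of the budget of the best synchronized procedure, in the limit $k\to\infty$.

## 6. Concluding Remarks

In a large-scale problem with normal outputs, each observation per alternative buys $\log k$ nats of control over the noise. Greedy and explore-first procedures can use this control without knowing the covariance. In generic factor models, no procedure obtains a better rate.

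Three questions remain open. The first is the exact error probability at a fixed confidence level when the number of factors is of order $c\log k$, where Theorem 4 gives only the exponent. The second is whether the full rate can be reached without enumerating blocks. The third is how much of the gain survives for non-normal outputs, where the selection of seeds must also guard against bias.

# E-Companion

## EC.1. Proof of Lemma 1

In (a)–(c), the case $C=0$ is immediate, so assume that $C\neq0$.

(a) We have $\psi'(x)=x/(1+x)^2\le1/4$. Hence $H(C;\theta)\le\theta/8$ and $\theta(R)\ge8R$. Differentiation gives $\partial_\theta H=-(\theta/2)\,\partial_\theta D$, so

$$\frac{dv}{dR}=-\frac2{\theta(R)}\ge-\frac1{4R}. \tag{EC.1}$$

Integrating proves (a).

(b) Let $\theta=\theta(R)$ and $y_j=\theta\ell_j/(1+\theta\ell_j)$. Then $\psi(\theta\ell_j)=\varphi(y_j)$, where

$$\varphi(y)=-\log(1-y)-y\ge y^2/2 .$$

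Thus $\sum_jy_j^2\le4R$, and $\operatorname{tr}C-v=\sum_j\ell_jy_j\le2\|C\|_F\sqrt R$. For the upper bound, each of the first $r$ terms of $D$ is at most $1/\theta\le1/(8R)$, and each later term is at most $\ell_j$.

(c) If $\theta(R)>\log^2k$, integrate (EC.1) from $H(C;\log^2k)$ to $R$. On this interval, $|dv/dR|\le2/\log^2k$.

(d) The first inequality follows from the resolvent identity. For the second, put $C_t=C+t(C'-C)$. Then

$$\frac{d}{dt}H(C_t;\theta)=\frac\theta2\operatorname{tr}\big[\psi'(\theta C_t)(C'-C)\big].$$

Since $0\le\psi'(x)\le x$, we have $\|\psi'(\theta C_t)\|_F\le\theta\|C_t\|_F$. The Cauchy–Schwarz inequality completes the proof. ∎

## EC.2. Proof of Proposition 1

The cost is at most $m\lceil\sqrt k\rceil+n_bMNm=O(k/\log k)$.

**Step 1: the pilots.** Write $X(\omega)=\mu+FZ(\omega)$, where $Z(\omega)$ is standard normal and $FF^\top=\Sigma$. The rows $f_i$ of $F$ satisfy $\|f_i\|\le1$. Put

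$$S=\frac1k\sum_if_if_i^\top,\qquad S'=\frac1m\sum_{j=1}^mf_{i_j}f_{i_j}^\top .$$

The matrix $S$ has the same nonzero eigenvalues as $\bar\Sigma$, and $\Sigma_\theta=F(I+\theta S)^{-1}F^\top$. Let $C'$ be the true covariance matrix of the pilots divided by $m$. It has the same nonzero eigenvalues as $S'$.

We have $\mathrm E\|S'-S\|_F^2\le1/m$, $\mathrm E\|\hat C-C'\|_F^2=O(k^{-1/2})$ and $\mathrm E(\hat\mu_j-\mu_{i_j})^2\le k^{-1/2}$. By Markov's inequality, with probability $1-o(1)$,

$$\|S'-S\|_F\le\log^{-9/2}k,\qquad\|\hat C-C'\|_F\le k^{-1/5},\qquad\max_j|\hat\mu_j-\mu_{i_j}|\le k^{-1/5}.$$

Condition on an outcome of Steps 1–2 of the procedure with these properties. By Lemma 1(d), the quantities $H(\hat C;\theta)$, $H(S';\theta)$ and $H(\bar\Sigma;\theta)$ differ by $o(1)$, uniformly over $\theta\le\log^2k$. Since $\log N\sim\log k$, it follows that, for large $k$,

$$H(S';\hat\theta)\le(1-\tau/2)M\log N. \tag{EC.2}$$

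It also follows that $\hat\theta\ge\theta$ for every $\theta$ allowed in (ii).

Define $\Gamma=(I+\hat\theta S')^{-1}$ and $\Sigma'=F\Gamma F^\top$. Then $\Sigma'_{ii}\le1$. For every allowed $\theta$,

$$\Sigma'_{ii}\le f_i^\top(I+\theta S')^{-1}f_i\le(\Sigma_\theta)_{ii}+\theta\|S'-S\|_F .$$

This proves (ii).

**Step 2: replacing the estimated means.** The blocks are conditionally independent and $n_b$ is fixed, so it suffices to treat one block.

With probability $1-o(1)$, every pilot output on the lists is within $\log k$ of its mean. On that event, replacing $\hat\mu_j$ by $\mu_{i_j}$ changes every log-weight by $O(k^{-1/5}\log^3k)$. It therefore changes the law of the chosen tuple by $o(1)$ in total variation.

After this replacement, the weight of $J$ is $\exp(-\hat\theta\,G_J^\top S'G_J/2)$, where

$$G_J=M^{-1/2}\sum_{\omega\in J}Z(\omega).$$

This weight is proportional to $g(G_J)$, where $g$ is the density of $N(0,\Gamma)$ with respect to $N(0,I)$. Since $\bar X(J)=\mu+FG_J/\sqrt M$, it remains to show that the chosen $G_J$ is close in law to $N(0,\Gamma)$.

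Let $W=N^{-M}\sum_Jg(G_J)$. For a Borel set $E$, let $W_E$ be the same sum restricted to the tuples with $G_J\in E$. The chosen vector lies in $E$ with probability $\mathrm E[W_E/W]$, whereas $N(0,\Gamma)$ gives $E$ the mass $\mathrm E[W_E]$. Because $0\le W_E\le W$, the two differ by at most $\mathrm E|W-1|$.

**Step 3: typical tuples.** Let $P$ be the law of independent standard normal vectors $z=(z_1,\ldots,z_M)$. Let $G=M^{-1/2}\sum_jz_j$ and $dQ=g(G)\,dP$. For a nonempty set $U\subseteq\{1,\ldots,M\}$, put

$$t=|U|/M,\qquad G_U=|U|^{-1/2}\sum_{j\in U}z_j,\qquad g_U=\mathrm E_P[g(G)\mid z_j,\ j\in U].$$

The variable $g_U$ depends only on $G_U$, so it is the likelihood ratio of $G_U$ under $Q$ and $P$.

Under both measures, $G_U=\sqrt t\,G+\sqrt{1-t}\,G'$, where $G'$ is standard normal and independent of $G$. Hence $G_U\sim N(0,I-t(I-\Gamma))$ under $Q$. Let $y_l$ be the eigenvalues of $I-\Gamma$. Under $Q$, the variable $\log g_U$ has the law of

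$$\frac12\sum_l\big\{-\log(1-ty_l)-ty_l\chi_l^2\big\},$$

where the $\chi_l^2$ are independent chi-square variables with one degree of freedom.

The function $\varphi$ of EC.1 is convex and vanishes at zero, so the mean satisfies $\frac12\sum_l\varphi(ty_l)\le tH(S';\hat\theta)$. The variance satisfies $\frac12\sum_lt^2y_l^2\le2H(S';\hat\theta)$. By (EC.2) and Chebyshev's inequality,

$$Q\big(g_U>N^{|U|-\tau/4}\big)\le\frac{32M}{\tau^2\log N}.$$

Call $z$ *typical* if $g_U\le N^{|U|-\tau/4}$ for every nonempty $U$. A union bound gives $Q(z\text{ is not typical})=o(1)$.

**Step 4: a second moment bound.** Let $\tilde g(z)=g(G)\mathbf 1\{z\text{ is typical}\}$, and let $\tilde W$ be the average of $\tilde g$ over all $N^M$ tuples. Then

$$\mathrm E|W-\tilde W|=1-\mathrm E\tilde W=Q(z\text{ is not typical})=o(1).$$

Tuples with no seed in common are independent. The fraction of pairs of tuples that agree exactly on the lists in $U$ is at most $N^{-|U|}$. For such a pair $(z,z')$,

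$$\mathrm E[\tilde g(z)\tilde g(z')]\le\mathrm E_P[\tilde g(z)\,g_U]\le N^{|U|-\tau/4}.$$

Hence $\operatorname{Var}\tilde W\le2^MN^{-\tau/4}$. Therefore $\mathrm E|W-1|=o(1)$, which proves (i). ∎

## EC.3. Proof of Theorem 1

If $c\delta^2<\varepsilon^2$, the claimed bound exceeds one. We therefore assume that $c\delta^2\ge\varepsilon^2$ when bounding the error.

**Parameters and budget.** Put $\tau=\varepsilon/20$ and $n_0=\lceil2/\tau^3\rceil+1$. Choose $\eta\le\tau/n_0$, depending only on $\varepsilon$, so small that $M\le\eta c$ implies

$$1+\frac1{\gamma\sqrt M}\le\tau\bar n. \tag{EC.3}$$

This is possible because $1/(\gamma\sqrt M)\le3\sqrt{c/M}/\varepsilon$ and $\bar n\ge c/(2M)$. Note also that $\bar nM\ge(1-4\tau)c$.

At most $\bar nk/n_1$ alternatives retire. Choose $n_1>\bar n$ so large that Step 4 costs at most $\tau ck$ for large $k$. Finally, choose $L\ge8n_1^2/\tau^3$. The total cost is at most

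$$o(k)+\tau ck+(1-3\tau)ck+\tau ck\le ck .$$

By Proposition 1, at a cost of $o(1)$ in probability, we may treat the block averages as independent $N(\mu,\Sigma'/M)$ vectors.

**Variance estimates.** Each $w_i-\tau$ is unbiased for $\Sigma'_{ii}$ and has variance at most $2/(n_0-1)\le\tau^3$. Their average obeys the same variance bound, whatever their dependence. By Chebyshev's inequality and (3.1), except with probability $2\tau$,

$$w_b\ge\Sigma'_{bb}\quad\text{and}\quad\bar w\le v+4\tau, \tag{EC.4}$$

where $v=v(\bar\Sigma;M\log k)$ and $k$ is large. Condition on an outcome of Step 2 satisfying (EC.4). For the analysis, extend each sequence $Y_{i1},Y_{i2},\ldots$ to an infinite i.i.d. sequence. Put $x_0=\mu_b-\delta/2$.

**Argument 1.** The increments $Y_{bj}-x_0$ are normal with mean $\delta/2$ and variance $\Sigma'_{bb}/M$. The exponential martingale inequality gives

$$\Pr\Big\{\inf_nU_b(n)<x_0\Big\}\le\exp\Big(-\frac{M\delta h_b}{\Sigma'_{bb}}\Big)\le\exp\Big(-\frac{(1-8\tau)c\delta^2}{2(v+4\tau)}\Big)\le\mathcal E(v+\varepsilon).$$

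The last step uses $v\le1$ and $\tau\le1/20$. If $\Sigma'_{bb}=0$, the probability is zero.

**Argument 2.** Call $i$ *far* if $\mu_i\le\mu_b-(1-\tau)\delta$, and *near* otherwise. For a far alternative, let $T_i=\inf\{n\ge1:U_i(n)<x_0\}$. This is the time at which a normal random walk first exceeds $h_i$. Its increments $\zeta$ have mean $\gamma_i\ge\gamma$ and standard deviation at most $M^{-1/2}$.

The mean residual life of a normal variable is decreasing. The expected overshoot is therefore at most $\mathrm E[\zeta\mid\zeta>0]\le\gamma_i+M^{-1/2}$. Wald's identity gives

$$\mathrm ET_i\le\frac{h_i}\gamma+1+\frac1{\gamma\sqrt M}.$$

By the definition of $h_i$ and (EC.3), the sum $T=\sum_{i\text{ far}}\min\{T_i,n_1\}$ has mean at most $(1-\tau)\bar nk$.

The contributions of different groups to $T$ are independent. Each group has at most $2k/L$ members, so $\operatorname{Var}T\le2k^2n_1^2/L$. By Chebyshev's inequality, $T\le(1-\tau/2)\bar nk$ except with probability $\tau$.

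**Argument 3.** If at least $\tau\bar nk/(2n_1)$ alternatives are near, the random finalists include a near alternative with probability $1-o(1)$.

Otherwise, the near alternatives receive fewer than $\tau\bar nk/2$ greedy steps in total. Suppose that $U_b$ never falls below $x_0$, that $T\le(1-\tau/2)\bar nk$, and that $b$ does not retire. Then every sampled alternative has index at least $x_0$ when it is sampled, so the far alternatives receive at most $T$ steps. The total is less than $\bar nk$, a contradiction. Hence, on the first two events, $b$ is a finalist.

When some finalist is near, median elimination returns a good alternative except with probability $\tau$. The total failure probability is at most $\mathcal E(v+\varepsilon)+4\tau+o(1)$. ∎

## EC.4. Proof of Theorem 2

Put $\kappa=c\delta^2$, $\tau=\varepsilon/20$ and $c_0=1/\tau$, so that $M\ge(1-3\tau)c$. Run median elimination with $\xi=\tau\delta$ and $\beta=e^{-\kappa/\varepsilon}$. For $\kappa\ge1$, its cost is at most $4C_0\lceil qk\rceil c/(\tau^2\varepsilon)$.

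Choose $q\in(0,1)$, depending only on $\varepsilon$, so that this cost is at most $\tau ck$ for large $k$. The budget is then respected. Choose $L\ge8/(q^2\beta)$.

We have $(1-2\tau)M\ge(1-\varepsilon)c$, so Proposition 1(ii) applies to every $\theta$ in the theorem. Write $u=(\Sigma_\theta)_{bb}\le1$. At a cost of $o(1)$ in probability, the block averages $Y_i$ are normal with means $\mu_i$ and variances $\Sigma'_{ii}/M$, and they are independent across groups. For large $k$, $\Sigma'_{bb}\le u+\tau$.

Put $x_0=\mu_b-(1-2\tau)\delta$, and define far and near alternatives as in EC.3. Then

$$\Pr\{Y_b<x_0\}\le\exp\Big(-\frac{(1-7\tau)\kappa}{2(u+\tau)}\Big)\le\mathcal E(u+2\varepsilon/3).$$

A far alternative has $Y_i\ge x_0$ with probability at most $e^{-\tau^2\kappa/4}$. This is at most $q/2$ when $\kappa_0$ is large. The number of far alternatives with $Y_i\ge x_0$ has variance at most $2k^2/L$. It is therefore less than $qk$, except with probability $\beta$.

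Suppose that this count is less than $qk$ and that $Y_b\ge x_0$. Either $b$ is kept, or all $\lceil qk\rceil$ kept alternatives have $Y_i\ge x_0$. In both cases a near alternative is kept. Hence

$$1-\mathrm{PGS}\le\mathcal E(u+2\varepsilon/3)+2\beta+o(1)\le3\,\mathcal E(u+2\varepsilon/3)+o(1).$$

Finally, $\mathcal E(u+\varepsilon)/\mathcal E(u+2\varepsilon/3)\ge e^{\kappa\varepsilon/24}\ge4$ for large $\kappa_0$. Since $\mathcal E(u+\varepsilon)\ge\mathcal E(\varepsilon)>0$, the $o(1)$ term is absorbed for large $k$. ∎

## EC.5. Proof of Theorem 3

We may assume that no pair $(i,\omega)$ is observed twice. Extend the procedure so that it observes its selected alternative $n+1$ more times. Let $\nu_i$ be the final number of observations of alternative $i$. Then $\nu_i\le n$ implies that $i$ was not selected.

Relabel the seeds in order of first use. Only seeds $1,\ldots,B'$ are then used, where $B'=\lfloor ck\rfloor+n+1$. Write

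$$X_i(\omega)=\mu_i+W_i(\omega)+a_i^\top Z(\omega)+s\,\zeta_i(\omega).$$

Here $W(\omega)\sim N(0,\Sigma_0)$, the variables $Z(\omega)$ and $\zeta_i(\omega)$ are standard normal, and all are independent.

Condition on all $W(\omega)$ and $Z(\omega)$, but not on $A$. The output sequences of different alternatives are then independent and normal. They have a common covariance matrix across seeds,

$$\Gamma_{\omega\omega'}=Z(\omega)^\top\Lambda Z(\omega')+s^2\mathbf 1\{\omega=\omega'\}.$$

Let $\Gamma_J$ be its principal submatrix on a set $J$ of seeds.

**Step 1: no small set of seeds is too quiet.** We claim that, with probability $1-o(1)$,

$$\lambda_{\min}(\Gamma_J)\ge V(n)-o(1)\quad\text{for all }J\subseteq\{1,\ldots,B'\}\text{ with }1\le|J|\le n. \tag{EC.5}$$

The claim is trivial if $\Lambda=0$. By eigenvalue interlacing, it suffices to treat $|J|=n$.

Put $R=n\log k+\sqrt{\log k}$, and let $\theta$ solve $H(\Lambda;\theta)=R$. For a unit vector $x\in\mathbb R^J$, the vector $Z_x=\sum_{\omega\in J}x_\omega Z(\omega)$ is standard normal. Chernoff's bound gives

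$$\Pr\{Z_x^\top\Lambda Z_x\le v(\Lambda;R)\}\le e^{\theta D(\Lambda;\theta)/2}\det(I+\theta\Lambda)^{-1/2}=e^{-R}.$$

The unit sphere of $\mathbb R^J$ has a $(1/\log k)$-net with at most $(3\log k)^n$ points. Since $(3B'\log k)^ne^{-R}\to0$, the inequality $Z_x^\top\Lambda Z_x>v(\Lambda;R)$ holds at all net points of all sets $J$ with probability $1-o(1)$.

By Gaussian concentration, $\max_{\omega\le B'}\|\Lambda^{1/2}Z(\omega)\|\le3\sqrt{\log k}$ with probability $1-o(1)$. On this event, the map $x\mapsto\|\Lambda^{1/2}Z_x\|$ is $3\sqrt{n\log k}$-Lipschitz. Passing from the net to the whole sphere therefore loses $o(1)$. Lemma 1(a) gives $v(\Lambda;R)=v(\Lambda;n\log k)-o(1)$, which proves (EC.5).

For a synchronized procedure, let the extra observations continue the common stream. The first $n$ observations of any alternative then use only seeds $1,\ldots,n$. Each entry of $\Gamma_{\{1,\ldots,n\}}$ has variance at most $2\operatorname{tr}\Lambda^2\le2/\log k$, and the matrix has mean $(s^2+\operatorname{tr}\Lambda)I$. Thus (EC.5) holds for the relevant sets with $s^2+\operatorname{tr}\Lambda$ in place of $V(n)$.

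**Step 2: the likelihood ratio.** Fix values of $W$ and $Z$ satisfying (EC.5), and let $u=V(n)-o(1)$ be its lower bound. If $u\le0$, then (5.1) is trivial, so assume that $u>0$.

Let $P_0$ be the conditional law of the experiment when all means are zero. Let $P_i$ be the law when $\mu_i$ is raised to $\delta$. Stop the experiment just before observation $n+1$ of alternative $i$, or at its end if there is no such observation. Let $J_i$ be the set of seeds on which $i$ has been observed by then.

Given the past, each new observation of $i$ is normal with some variance $d^2>0$. Its conditional means under $P_i$ and $P_0$ differ by $\delta a$, for some predictable $a$. If $e$ is its innovation under $P_0$, it contributes

$$\delta ae/d^2-\delta^2a^2/(2d^2)$$

to the log-likelihood ratio. Observations of other alternatives contribute nothing.

The stopped log-likelihood ratio is therefore $\delta\mathcal M_i-\delta^2\mathcal I_i/2$, where $\mathrm E_0\mathcal M_i=0$ and $\mathrm E_0\mathcal M_i^2=\mathrm E_0\mathcal I_i$. By the Cholesky factorization of $\Gamma_{J_i}$ and (EC.5),

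$$\mathcal I_i=\sum\frac{a^2}{d^2}=\mathbf 1^\top\Gamma_{J_i}^{-1}\mathbf 1\le\frac{\min\{\nu_i,n\}}u .$$

**Step 3: change of measure.** Under $P_0$, draw $b$ uniformly and independently of the experiment. Put $c'=B'/k$, $E=\{\nu_b\le n\}$ and $\bar p=P_0(E)$. Then $\mathrm E_0\nu_b\le c'$, so

$$\bar p\ge1-\frac{c'}{n+1}=p-o(1).$$

Conditioning on $E$ cannot increase the mean of $\nu_b$, so $\mathrm E_0[\mathcal I_b\mid E]\le c'/u$. The Cauchy–Schwarz inequality, applied to the covariance of $\mathcal M_b$ and $\mathbf 1_E$, gives

$$\big|\mathrm E_0[\mathcal M_b\mid E]\big|\le\sqrt{\frac{c'}u\cdot\frac{1-\bar p}{\bar p}} .$$

Let $K'=c'\delta^2/(2u)$. By Jensen's inequality, the conditional slippage error is at least

$$\frac1k\sum_iP_i(\nu_i\le n)=\mathrm E_0\big[e^{\delta\mathcal M_b-\delta^2\mathcal I_b/2};E\big]\ge\bar p\exp\Big\{-K'-\sqrt{2K'(1-\bar p)/\bar p}\Big\}.$$

The right side increases in $\bar p$. It is uniformly continuous in its parameters when it is given the value zero at $u=0$. Averaging over $W$ and $Z$ proves (5.1). ∎

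We record one consequence. Let $c\ge1$, $\varepsilon_1=\varepsilon^2/16$ and $n=\lceil c/\varepsilon_1\rceil$. Then $p\ge1-\varepsilon_1$. Since $e^{-y}\ge1-y$ and $\sqrt{2K}e^{-K}\le1$, the bound (5.1) is at least

$$e^{-K}-\varepsilon_1-\sqrt{\varepsilon_1/(1-\varepsilon_1)}-o(1).$$

Hence, with $C=32/\varepsilon^2$ and $k$ large,

$$\text{slippage error}\ \ge\ \mathcal E\big(V(Cc)\big)-\varepsilon. \tag{EC.6}$$

For synchronized procedures with $\|\Lambda\|\le1/\log k$, the same bound holds with $s^2+\operatorname{tr}\Lambda$ in place of $V(Cc)$.

## EC.6. Proof of Theorem 4

We use the following inequality of Laurent and Massart (2000, Lemma 1). For $\beta_l\ge0$, $x>0$ and independent chi-square variables $\chi^2_l$ with one degree of freedom,

$$\Pr\Big\{\sum_l\beta_l(\chi_l^2-1)>2\sqrt{x\textstyle\sum_l\beta_l^2}+2x\max_l\beta_l\Big\}\le e^{-x}. \tag{EC.7}$$

**Step 1: the realized covariance.** Apply (EC.7) with $x=2\log k$, and take a union bound over the alternatives. With probability at least $1-1/k$,

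$$\max_i\Sigma_{ii}\le\frac18+\frac{2\sqrt2}8+\frac48<1 .$$

Thus Assumption 1 holds with high probability.

In the notation of EC.2, take $f_i=(a_i,se_i)$, where $e_i$ is the $i$th coordinate vector of $\mathbb R^k$. The matrix $S$ then has diagonal blocks $\hat\Lambda=A^\top A/k$ and $s^2I/k$, and off-diagonal block $sA^\top/k$. Hence

$$\mathrm E\|S-\Lambda\oplus0\|_F^2=O(1/k).$$

By Lemma 1(d), with probability $1-o(1)$ and uniformly over $i$ and $\theta\le\log^2k$,

$$H(\bar\Sigma;\theta)=H(\Lambda;\theta)+o(1),\qquad(\Sigma_\theta)_{ii}=s^2+a_i^\top(I+\theta\Lambda)^{-1}a_i+o(1). \tag{EC.8}$$

Moreover,

$$\big|\operatorname{tr}[(I+\theta\Lambda)^{-1}(\hat\Lambda-\Lambda)]\big|\le|\operatorname{tr}(\hat\Lambda-\Lambda)|+\theta\|\hat\Lambda-\Lambda\|_F,$$

which tends to zero in probability, uniformly over $\theta\le\log^2k$. Averaging (EC.8) over $i$ therefore gives $D(\bar\Sigma;\theta)=s^2+D(\Lambda;\theta)+o(1)$.

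Now fix $t>0$ and put $R=t\log k$. Take $\theta$ as in Lemma 1(c) for $\Lambda$. Then $H(\bar\Sigma;\theta)\le R+1$, so

$$v(\bar\Sigma;R+1)\le D(\bar\Sigma;\theta)\le V(t)+o(1).$$

Exchanging the roles of the two matrices gives $s^2+v(\Lambda;R+1)\le v(\bar\Sigma;R)+o(1)$. By Lemma 1(a), $v(\bar\Sigma;t\log k)-V(t)\to0$ in probability.

**Step 2: the upper bound in (i).** Put $R=(1-\varepsilon/4)c\log k-1$, and take $\theta$ as in Lemma 1(c) for $\Lambda$. By (EC.8), this $\theta$ is allowed in Theorem 2 with accuracy $\varepsilon/4$. By Lemma 1(a), $\theta\ge4c\log k$ for large $k$.

The quadratic form in (EC.8) is a weighted sum of chi-square variables with mean $D(\Lambda;\theta)$. Its weights are at most $1/\theta$, and their squares add up to at most $1/\theta$. By (EC.7) with $x=2\log k$, with probability $1-o(1)$,

$$\max_i(\Sigma_\theta)_{ii}\le s^2+D(\Lambda;\theta)+\frac3{\sqrt c}+o(1).$$

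Lemma 1(a) and (c) give $s^2+D(\Lambda;\theta)\le V(c)+\varepsilon/12+o(1)$. For large $c_0$ and $k$, the maximum is therefore at most $V(c)+\varepsilon/4$. Theorem 2 now yields

$$e^*\le\mathcal E\big(V(c)+\varepsilon/2\big)+o(1)\le\mathcal E\big(V(c)+\varepsilon\big)$$

for large $k$.

**Step 3: the lower bound in (i).** We may assume that $V(c)>\varepsilon$. Let $c_0\ge1/\varepsilon$ and $n=\lceil(1+\varepsilon)c\rceil$. Then $p\ge\varepsilon/2$ and $n\le(1+2\varepsilon)c$. By Lemma 1(a), $V(n)\ge V(c)-\varepsilon/2$.

Put $K_1=c\delta^2/(2V(c)-\varepsilon)$, so that $K\le K_1$ and $\kappa_0/2\le K_1\le c\delta^2/\varepsilon$. For large $\kappa_0$, Theorem 3 gives

$$e^*\ge\frac\varepsilon2\exp\Big\{-K_1-2\sqrt{K_1/\varepsilon}\Big\}-o(1)\ge2e^{-(1+\varepsilon/2)K_1}-o(1).$$

Because $K_1$ is bounded uniformly in $k$, the right side is at least $e^{-(1+\varepsilon/2)K_1}$ for large $k$. Since $V(c)\le1$, this is at least $\mathcal E(V(c)-\varepsilon)$.

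**Step 4: part (ii).** The lower bound is (EC.6). For the upper bound, apply Theorem 1 with accuracy $\varepsilon/2$, and let $\eta'$ be its constant. Take $M=\lfloor\eta'c\rfloor$, which is at least $\eta'c/2$ when $c_0\ge1/\eta'$. Step 1 then gives the claim with $\eta=\eta'/2$. ∎

## EC.7. Proof of Corollary 1

(a) Let $r$ be the rank of $\Sigma_0$. The eigenvalues of $\bar\Sigma$ after the first $r$ add up to at most $s^2$. Take $\eta'$ and $M$ as in Step 4 of EC.6. Lemma 1(b) gives

$$v(\bar\Sigma;M\log k)\le s^2+\frac r{8M\log k}\le s^2+\frac\varepsilon2,$$

provided that $\eta_1\le2\varepsilon\eta'$. Theorem 1 gives the upper bound. The lower bound is (EC.6) with $\Lambda=0$.

(b) We have $\|\Lambda\|_F\le r^{-1/2}$. By Lemma 1(b),

$$V(Cc)\ge s^2+\rho-2\sqrt{Cc\log k/r}.$$

Take $C_1=4C/\varepsilon^2$ and apply (EC.6).

(c) This is the synchronized form of (EC.6). ∎
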